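# Functional central limit theorems for stick-breaking posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behaviour of the posterior of a stick-breaking prior with iid weights when the sample has ties and the concentration parameter may grow with the sample size $n$. This posterior is a mixture over all orderings of the distinct observations. We show that it is governed by a convex minimisation problem with one unknown for each multiplicity in the sample. For samples with a positive fraction of singletons and logarithmic multiplicities, the solution gives a Blackwell–MacQueen rule with total variation error $1/n$ up to logarithms. It also gives an asymptotic Ewens formula and a functional central limit theorem with explicit covariance. The bounds are non-asymptotic. For $\mathrm{Beta}(\rho,a)$ weights with $a$ of order $n$ the rule takes a simple form, valid to first order for arbitrary multiplicities. It shows that ties make a new value more probable when $\rho>1$.

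## 1. Introduction

The Dirichlet process of Ferguson (1973) owes its place in Bayesian nonparametrics to a few exact formulas. Its posterior is again a Dirichlet process. The ties in a sample follow the law of Ewens (1972). Prediction follows the rule of Blackwell and MacQueen (1973): with concentration $a$ and sample size $n$, the next observation is new with probability $a/(a+n)$, and repeats a value seen $k$ times with probability $k/(a+n)$.

Sethuraman (1994) built the process from independent $\mathrm{Beta}(1,a)$ stick-breaking weights. Giving the weights another common law $g$ produces a large family of priors (Hjort, 2000; Ishwaran and James, 2001), which Hu and Zhang (2022) denote by $\mathrm{DPG}(g,H)$. These priors are easy to simulate, but the three formulas are lost. The stick that carries an observation is not observed, so given $K$ distinct values the posterior is a mixture over their $K!$ orderings.

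Let us recall the known limit theorems. Hu and Zhang (2022) proved that under moment conditions the rescaled prior $\mathrm{DPG}(g_a,H)$ converges to a Brownian bridge as the concentration $a$ grows. They proposed the study of posteriors, in particular when $a$ and $n$ are both large. Posterior central limit theorems were obtained by Lo (1983) for the Dirichlet process, by James (2008) and Franssen and van der Vaart (2022) for the Pitman–Yor process, and by Zhang and Hu (2022) for the normalized generalized gamma process. Pitman–Yor partitions with a concentration growing with $n$ are studied by Bercu et al. (2026) and Ascolani et al. (2026). For general $g$, Hjort (2000) computed the posterior mean and variance given a sample without ties, and deduced consistency in that case.

These works on posteriors and partitions rely either on a conjugate or product structure, or on the absence of ties, which makes all orderings equally likely. Neither is available in the joint regime for $\mathrm{DPG}(g,H)$. When $a$ is of order $n$, the prior itself expects a positive fraction of the observations to be tied. The law of the ordering then affects the posterior at first order.

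This paper treats that regime, together with smaller $a$ when $g$ is comparable to a beta law. We obtain the following results.

1. **Prediction and likelihood.** One system of equations, (2.3) below, produces numbers $\tau_k$. The next observation is new with probability $\tau_1$ and repeats a value seen $k$ times with probability $\tau_{k+1}/\tau_k$, up to a total error far below $n^{-1/2}$. The same system gives the marginal likelihood (Theorem 4.1).
2. **Beta weights.** The rule reduces to integrals of a power of one polynomial (Theorem 4.3). This yields the limit of the Bayes estimator at every true law with a nonatomic part (Corollary 4.5).
3. **Functional central limit theorem.** The rescaled posterior is close to an explicit Gaussian process. It contains one Brownian bridge for each multiplicity, one for the base measure, and a Gaussian exchange of mass between these classes (Theorem 4.6).

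The proof has two steps. An entropy bound shows that the posterior law of the ordering is dominated, up to a moderate factor, by an explicit Markov chain. The resulting rough estimates are then inserted into an exact identity, obtained by moving one value within the ordering. The first step is related to the variational treatment of random permutations in Mukherjee (2016). The second borrows from the method of exchangeable pairs (see Chatterjee, 2007) and from the way Johansson (1998) turns rough bounds into central limit theorems.

Section 2 gives the assumptions and the system of equations. Section 3 states the moment estimates, Section 4 the main results, and Section 5 their limitations. The longer proofs are in the appendix.

## 2. Preliminary Notations

### 2.1 Definitions

Let $H$ be a nonatomic probability measure on a Polish space $\mathbb X$, and let $g$ be a law on $(0,1)$.

**Definition 2.1.** We write $P\sim\mathrm{DPG}(g,H)$ if
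$$P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i=v_i\prod_{l<i}(1-v_l),$$
where the $v_i\sim g$ and the $\theta_i\sim H$ are all independent.

Consider a sample of size $n\ge3$ with distinct values $Y_1,\dots,Y_K$ and multiplicities $k_1,\dots,k_K$. Let $K_k$ be the number of values of multiplicity $k$, and let $Q_k$ be the uniform law on these values. Put $Q_0=H$ and
$$\mathcal K=\{k\ge1:K_k>0\},\qquad \mathcal K_0=\mathcal K\cup\{0\},\qquad L=\max\mathcal K,\qquad \Lambda=L\log n .$$

We use the usual version $\Pi$ of the posterior (Pitman, 1996), which is defined for every sample. Under $\Pi$, the sequence $(v_i)$ and distinct indices $i_1,\dots,i_K$ have density $\mathsf p^{-1}\prod_jw_{i_j}^{k_j}$ with respect to the prior times counting measure. Moreover $\theta_{i_j}=Y_j$, and the other $\theta_i$ are iid with law $H$. The constant $\mathsf p$ is the prior probability of the observed partition.

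With $v\sim g$ and $s\ge0$, put
$$m_k(s)=\mathbb E[v^k(1-v)^s],\qquad \Phi(s)=1-m_0(s),\qquad \xi=-\log(1-v).$$
Each $m_k$ is decreasing and log-convex, and $\Phi$ is increasing and concave.

**Assumption 2.2.** For a constant $A\ge2$ we have $K_1\ge n/A$, and there are $a\ge0$ and $\rho\in[1/A,A]$ such that
$$A^{-k}\le\frac{m_k(s)}{m_k(n)}\Big(\frac{a+k+s}{a+k+n}\Big)^{k+\rho}\le A^k\qquad(k\in\mathcal K,\ 0\le s\le n).\tag{2.1}$$

The law $g$ and the number $a$ may depend on $n$.

**Example 2.3.** Condition (2.1) holds in the following two cases.

(a) The law $g$ is $\mathrm{Beta}(\rho,a)$ with $a\ge1$, or has a density within constant factors of that one. Then $A$ can be chosen independently of $a$, $n$ and $\mathcal K$. This follows from Stirling's formula, since in the beta case $m_k(s)$ is proportional to $\Gamma(a+s)/\Gamma(a+s+k+\rho)$.

(b) For a constant $B$ we have $n\le Ba$, $L\le a/(2B)$, and $\mathbb Ev^{k+1}\le(Bk/a)\,\mathbb Ev^k$ for $1\le k\le L$. Jensen's inequality gives $m_k(0)\le e^{2B^2k}m_k(n)$, so (2.1) holds with $\rho=1$. The moment condition is satisfied by every law on $(0,B/a]$, with or without a density.

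**Remark 2.4.** Suppose the data are iid from a law, possibly depending on $n$, whose atoms $p_j$ satisfy $\max p_j=O(\log n/n)$ and $\sum p_j^2=O(1/n)$. With probability tending to one, Chernoff's bound gives $L=O(\log n)$, while Jensen's and McDiarmid's inequalities give $K_1\ge cn$. This covers nonatomic laws, and bounded densities rounded to cells of volume $O(1/n)$. With bounds in probability, it also covers samples from the prior itself when $n=O(a)$ and the moment condition in (b) holds for all $k$, because $\mathbb E\sum_iw_i^k\le\mathbb Ev^k/\mathbb Ev$.

### 2.2 Notations

Given positive numbers $(z_k)_{k\in\mathcal K}$ and $z_0=1$, define $x(s)>0$ for $0<s\le n$ by
$$\sum_{k\in\mathcal K_0}z_k\,x(s)^k\,m_k(s)=1.\tag{2.2}$$
Put
$$\Psi(s)=\sum_{k\in\mathcal K}kz_kx(s)^km_k(s),\qquad \tau_k=\int_0^n\frac{x(s)^km_k(s)}{\Psi(s)}\,ds\quad(k\ge1).$$
The numbers $z_k$ are fixed by the system
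$$z_k\tau_k=K_k\quad(k\in\mathcal K),\qquad x(n)=1.\tag{2.3}$$
By Proposition 3.1 it has exactly one solution, which minimises a smooth convex function of $(\log z_k)$. We shall see that $x(s)$ approximates the length of stick that is left when $s$ observations remain to be placed.

For $k\in\mathcal K$ put
$$\pi_k=\frac{z_kx^km_k}{\Phi},\qquad r_k=\frac{z_kx^km_k}{\Psi},\qquad r=\sum_{k\in\mathcal K}r_k=\frac\Phi\Psi .$$
Thus $\sum\pi_k=1$, $\sum kr_k=1$, $r_k=r\pi_k$ and $\int_0^nr_k=K_k$. On pairs $(k,v)\in\mathcal K_0\times(0,1)$ define the measure
$$\Gamma_s(k,dv)=\Psi(s)^{-1}z_k\,(x(s)v)^k(1-v)^s\,g(dv).$$
For a function $\chi(s,k,v)$ put
$$\bar\chi(s)=\int\chi\,d\Gamma_s,\qquad \chi^\circ=\chi-k\bar\chi .$$
We call $\chi$ *centred* if $\bar\chi=0$. The function $\chi^\circ$ is always centred. A family $\phi=(\phi_k(s))_{k\in\mathcal K}$ is regarded as such a function with $\phi_0=0$, and a vector $b\in\mathbb R^{\mathcal K}$ as a constant family. For families we use the inner product $\langle\phi,\psi\rangle=\sum_k\int_0^nr_k\phi_k\psi_k\,ds$.

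For $f\in\mathbb R^{\mathcal K_0}$ define
$$F(s)=\frac1{x(s)}\int_0^sx(t)\int vf_k\,d\Gamma_t\,dt,\qquad \varphi_f(s,k,v)=nx(s)\,v\,(f_k-F(s)),$$
$$\Sigma(f)=\frac1n\min_{b\in\mathbb R^{\mathcal K}}\int_0^n\!\!\int\big((\varphi_f-b)^\circ\big)^2\,d\Gamma_s\,ds.\tag{2.4}$$
This is a nonnegative quadratic form in $f$. Let $G=(G_k)_{k\in\mathcal K_0}$ be a centred Gaussian vector with $\mathrm{Var}\sum f_kG_k=\Sigma(f)$.

The positive constants $c,C,\gamma,\delta$ depend only on $A$, and on $d$ when $\mathbb X=\mathbb R^d$. They may change from line to line. We use four further conventions.

- $U\prec V$, or $U=O_\prec(V)$, means $|U|\le C\Lambda^\gamma V$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has posterior probability $O(n^{-D})$ for every $D$.
- A function of $s$ is *regular* if it is $\prec1$ on $(0,n]$ and its $p$th derivative is $\prec s^{-p}$ on $[1,n]$ for $p=1,2$.
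- A function on a Euclidean space is *smooth* if it and its partial derivatives up to order three are bounded by $1$.

## 3. Moment results

Call the sticks $i_1,\dots,i_K$ *occupied*. Reading their multiplicities from left to right gives a *word* $\kappa=(\kappa_1,\dots,\kappa_K)$. The word is *admissible*, meaning that it contains each letter $k$ exactly $K_k$ times. Put $N_i=\kappa_i+\dots+\kappa_K$. The $i$th *packet* consists of the $i$th occupied stick, with variable $V_i$, and the unoccupied sticks between it and the preceding occupied stick.

Summing a geometric series over the length of each packet gives the known formula (see Gnedin and Pitman, 2005)
$$\Pi(\kappa)=\frac{\prod_kK_k!}{\mathsf p}\,\mathcal W(\kappa),\qquad \mathcal W(\kappa)=\prod_{i=1}^K\Omega_{\kappa_i}(N_i),\qquad \Omega_k(N)=\frac{m_k(N-k)}{\Phi(N)}.\tag{3.1}$$
Given the word, the packets are independent. The law of the $i$th is proportional to
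$$V^{\kappa_i}(1-V)^{N_i-\kappa_i}g(dV)\prod(1-v)^{N_i}g(dv),\tag{3.2}$$
where the product runs over its unoccupied sticks, of which there may be any number. Given the word and all the sticks, the values of multiplicity $k$ are assigned to the letters $k$ uniformly at random, independently for different $k$.

Assumption 2.2 is in force in this section. Except in Proposition 3.2 and the first assertion of Proposition 3.1, we also suppose that $n\ge C$ and $\Lambda\le n^\delta$, with $\delta$ small.

**Proposition 3.1.** *The system (2.3) has a unique solution. For $k\in\mathcal K$,*
$$\pi_1\ge c,\qquad \pi_k\prec K_k/n\qquad\text{on }(0,n],\tag{3.3}$$
$$x(s)\le Cs/n,\qquad \pi_k(s)\le C^k(s/n)^{(k-1)/A}\pi_k(n)\qquad\text{on }[1,n].\tag{3.4}$$
*For $p=1,2,3$, the $p$th derivatives of $\log m_k$, $\log\Phi$, $\log x$, $\log\pi_k$ and $\log r_k$ are $\prec s^{-p}$ on $[1,n]$. The functions $r_k$, $n\pi_k/K_k$, $(nx)^jm_{k+j}/m_k$ and $(nx)^jm_j/\Phi$, for $j=1,2$, are regular.*

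Let $\mathbb Q$ be the law of the following Markov chain. It starts at $N_1=n$. At the state $N_i$ it draws a letter $\kappa_i$ from $(\pi_k(N_i))_k$ and moves to $N_i-\kappa_i$. It stops on leaving the positive integers.

**Proposition 3.2.** *For every admissible word, $\Pi(\kappa)\le e^{C\Lambda}\mathbb Q(\kappa)$. Moreover*
$$\Big|\log\mathsf p-\sum_{j=1}^K\log\tau_{k_j}+K+\int_0^n\log x(s)\,ds\Big|\le C\Lambda.\tag{3.5}$$

For a family $\phi$, let $\tilde\phi$ be its projection onto the orthogonal complement of $\{b^\circ:b\in\mathbb R^{\mathcal K}\}$.

**Proposition 3.3.** *Let $\phi^1,\dots,\phi^q$ be centred regular families, with $q\le L+1$, and put $M_p=n^{-1/2}\sum_i\phi^p_{\kappa_i}(N_i)$. Let $G'$ be a centred Gaussian vector with covariances $\langle\tilde\phi^p,\tilde\phi^{p'}\rangle/n$. Then for smooth $h$,*
$$\mathbb E_\Pi M_p\prec n^{-1/2},\qquad \mathbb E_\Pi h(M)-\mathbb Eh(G')\prec n^{-1/2}.$$

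For $k\in\mathcal K_0$, let $\mathcal I_k$ be the set of sticks carrying exactly $k$ observations. Put
$$T_k=\sum_{i\in\mathcal I_k}w_i,\qquad S_k=\sqrt n\,(T_k-z_k\tau_{k+1}).$$

**Proposition 3.4.** *We have $\mathbb E_\Pi S_k\prec n^{-1/2}$, and $\mathbb E_\Pi h(S)-\mathbb Eh(G)\prec n^{-1/2}$ for smooth $h$. With overwhelming probability,*
$$S_k\prec1,\qquad \max_iw_i\prec\frac1n,\qquad n\sum_{i\in\mathcal I_k}w_i^2=nz_k\tau_{k+2}+O_\prec(n^{-1/2}).\tag{3.6}$$

## 4. Main results

### 4.1 Predictive rule and marginal likelihood

**Theorem 4.1.** *Under Assumption 2.2 the marginal likelihood satisfies (3.5), and the measure*
$$\hat P=\tau_1H+\sum_{j=1}^K\frac{\tau_{k_j+1}}{\tau_{k_j}}\,\delta_{Y_j}$$
*satisfies*
$$\|\mathbb E_\Pi P-\hat P\|_{TV}\le\frac{C(L\log n)^\gamma}{n}.$$

**Remark 4.2.** The $\tau_k$ are the moments of the image of $\Psi(s)^{-1}(1-v)^sg(dv)\,ds$ under $(s,v)\mapsto x(s)v$. So the rule has the form known for normalized random measures given their latent variable (James, Lijoi and Prünster, 2009). Here, however, the measure that replaces the Lévy measure depends on all the counts $K_k$.

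If there are no ties, then $r_1=1$ and $\tau_1=nm_1(n)/\Phi(n)$. This agrees up to $O(1/n)$ with the exact value $(n+1)m_1(n)/\Phi(n+1)$ of Hjort (2000).

For beta weights the system can be written in terms of one polynomial. For $Z(y)=\sum_{k\in\mathcal K}\zeta_ky^k$ with positive coefficients, consider
$$a\,\zeta_kJ_k=\rho K_k\quad(k\in\mathcal K),\qquad\text{where }J_k=\int_0^1y^{k-1}\big(1+Z(y)\big)^{1/\rho-1}dy.\tag{4.1}$$

**Theorem 4.3.** *Let $g=\mathrm{Beta}(\rho,a)$ with $a\ge1$. Suppose that $\rho$ and $a/n$ lie in $[1/A,A]$ and that $K_1\ge n/A$. Then (4.1) has a unique solution. Whatever the multiplicities, the measure*
$$\check P=\frac{aJ_1}{a+n}\,H+\sum_{j=1}^K\frac{k_j+\rho}{a+n}\,\frac{J_{k_j+1}}{J_{k_j}}\,\delta_{Y_j}$$
*satisfies*
$$\|\mathbb E_\Pi P-\check P\|_{TV}\le C\min\big\{(L\log n)^\gamma/n,\ n^{-\delta}\big\}.$$

For $\rho=1$ we have $J_k=1/k$, and $\check P$ is exactly the Blackwell–MacQueen rule.

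**Remark 4.4.** Multiplying (4.1) by $k$ and summing gives
$$Z(1)=(1+n/a)^\rho-1\tag{4.2}$$
for every sample. Hence $J_k\asymp1/k$ and $\zeta_k\asymp kK_k/n$. The function $Z(1)y-Z(y)$ is nonnegative, and its integral is of order $1-K_1/n$.

Now compare with a sample of the same size without ties. A positive fraction of tied observations *raises* the probability of a new value by an amount of order one if $\rho>1$, and lowers it if $\rho<1$. Thus priors with the same Brownian bridge limit react to ties in opposite ways.

**Corollary 4.5.** *Let the data be iid from $P_0$, whose nonatomic part is $\lambda P_c$, with $\lambda>0$ and $P_c$ a probability measure. Let $g=\mathrm{Beta}(\rho,a)$ with $\rho$ fixed and $n/a\to t\in(0,\infty)$. For every Borel set $E$, almost surely,*
$$\mathbb E_\Pi P(E)\to\frac{tP_0(E)+qH(E)+(1-q)P_c(E)}{1+t},\qquad q=\frac{\rho\lambda t}{(1+\lambda t)^\rho-1}.$$

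*Proof.* Almost surely only $o(n)$ distinct atoms of $P_0$ are observed, and $K_1/n\to\lambda$. For the counts $(\lambda n,0,0,\dots)$ the solution of (4.1) is linear and has $J_1\to q$. By (6.13) below, the same limit holds for the actual counts, and an atom seen $k$ times has $\check P$-mass $(k+O(1))/(a+n)$. The remaining mass is shared equally by the observations from $P_c$. Now apply Theorem 4.3 and the strong law. ∎

### 4.2 Functional central limit theorem

Let $\mathbb X=\mathbb R^d$. We identify signed measures with their distribution functions and use the supremum norm. Let $B^o_Q$ denote the Brownian bridge with covariance $Q(E\cap E')-Q(E)Q(E')$. Put
$$\sigma_0^2=n\tau_2,\qquad \sigma_k^2=nK_k\Big(\frac{\tau_{k+2}}{\tau_k}-\frac{\tau_{k+1}^2}{\tau_k^2}\Big)\quad(k\in\mathcal K),$$
$$\mathbb G=\sum_{k\in\mathcal K_0}\big(G_kQ_k+\sigma_kB^o_{Q_k}\big),$$
where $G$ is given by (2.4), and $G$ and the bridges are independent.

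**Theorem 4.6.** *Under Assumption 2.2 the following hold.*

*(i) (Glivenko–Cantelli theorem)*
$$\Pi\big(\|P-\hat P\|_\infty>C\Lambda^\gamma n^{-1/2}\big)\le Cn^{-2}.$$

*(ii) (Functional central limit theorem) For every measurable functional $h$ that is bounded by $1$ and $1$-Lipschitz,*
$$\big|\mathbb E_\Pi h\big(\sqrt n(P-\hat P)\big)-\mathbb Eh(\mathbb G)\big|\le C\Lambda^\gamma n^{-\delta}.$$

The bound in (ii) tends to zero when $L$ is at most a small power of $n$. Along such sequences, if $\mathbb G$ converges weakly in the Skorohod space $D(\mathbb R^d)$, the rescaled posterior has the same limit. In Example 2.3(a) the bounds are uniform over all $a\ge1$.

## 5. Concluding remarks

The theorems cover the samples that the prior produces when $a$ and $n$ are comparable, and they do not require the model to be correct. They do require a positive fraction of singletons. Multiplicities above a small power of $n$ are treated only for beta weights, and only at first order. When $a\gg n$ the bounds remain true, but $\sqrt n$ is then too coarse a scale to see the fluctuations. We have not tried to optimise $\gamma$ or $\delta$. Weights that are dependent or not identically distributed lack the form (3.1) and would need a different argument.

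## References

Ascolani, F., Beraha, M. and Favaro, S. (2026). Asymptotic regimes for maximum likelihood estimation in the Ewens–Pitman model: when the strength parameter matters. arXiv:2606.13554.

Bercu, B., Contardi, C., Dolera, E. and Favaro, S. (2026). A central limit theorem for the Ewens–Pitman random partition in the large-$\theta$ regime via a martingale approach. arXiv:2601.18935.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 353–355.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3, 87–112.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Franssen, S. E. M. P. and van der Vaart, A. W. (2022). Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. *Electron. J. Stat.* 16.

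Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. *Ann. Probab.* 33, 445–479.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32, 506–523.

Hjort, N. L. (2000). Bayesian analysis for a generalised Dirichlet process prior. University of Oslo; arXiv:2604.17160.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hu, Y. and Zhang, J. (2022). Functional central limit theorems for stick-breaking priors. *Bayesian Anal.* 17(4).

Ishwaran, H. and James, L. F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.* 96, 161–173.

James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* 3, 187–199.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.* 36, 76–97.

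Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 151–204.

Lo, A. Y. (1983). Weak convergence for Dirichlet processes. *Sankhyā A* 45, 105–111.

Mukherjee, S. (2016). Estimation in exponential families on permutations. *Ann. Statist.* 44, 853–875.

Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS, 245–267.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

Zhang, J. and Hu, Y. (2022). Large sample asymptotic analysis for normalized random measures with independent increments. arXiv:2207.03032.

## 6. Supplemental Appendix

### 6.1 Proof of Proposition 3.1

**Step 1: Existence and uniqueness.** Consider
$$\mathcal G=-\int_0^n\log x(s)\,ds-\sum_{k\in\mathcal K}K_k\log z_k$$
as a function of $(\log z_k)$. By (2.2), $-\log x$ is within $\log L$ of $\max_kk^{-1}\log(z_km_k/\Phi)$. The function $\log\Phi$ is integrable at $0$, because $\Phi$ is concave. Hence $\mathcal G$ is finite. Since $\sum kK_k=n$, it tends to infinity with the oscillation in $k$ of $k^{-1}\log z_k$.

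By implicit differentiation, the gradient of $\mathcal G$ is $(z_k\tau_k-K_k)_k$, and its second derivative in the direction $b$ is $\langle b^\circ,b^\circ\rangle$. The latter vanishes only when $b_k$ is proportional to $k$. Finally, the substitution $z_k\mapsto t^kz_k$ divides $x$ by $t$ and leaves $\mathcal G$ unchanged. So exactly one critical point has $x(n)=1$.

Differentiating (2.2) in $s$ gives
$$x'/x=\bar\xi.\tag{6.1}$$
Thus $x$ increases from $0$ to $1$. As $v\le\xi$, the total mass $\sum_{k\in\mathcal K_0}z_k\tau_{k+1}$ of $\hat P$ is at most $1$, and $|F|\le\max|f_k|$.

**Step 2: Derivatives.** By (2.1), $m_k(s/2)\le C^km_k(s)$. So under the law proportional to $v^k(1-v)^sg(dv)$ we have $\mathbb Ee^{s\xi/2}\le C^k$, and hence
$$\mathbb E(s\xi)^p\le C_pk^p.\tag{6.2}$$
Also $\int(s\xi)^p(1-v)^s\,dg\le C_p\Phi(s)$ for $p\ge1$, because $y^pe^{-y}\le C_p(1-e^{-y})$. These estimates bound the derivatives of $\log m_k$ and $\log\Phi$. They also show that the $p$th derivatives of $m_{k+j}/m_k$ and $m_j/\Phi$ are $\prec s^{-j-p}$. The other derivative bounds follow by induction from
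$$(\log x)'=-\sum_kr_k\big(\log(m_k/\Phi)\big)',\qquad (\log\pi_k)'=k(\log x)'+\big(\log(m_k/\Phi)\big)'.$$

**Step 3: The bounds (3.3) and (3.4).** Since $r_1\le\pi_1\le1$ and $\int r_1\ge n/A$, some $s\ge n/(2A)$ has $\pi_1(s)\ge1/(2A)$. Monotonicity of $x$, concavity of $\Phi$ and (2.1) then give $\pi_1(n)\ge c$.

Put
$$\alpha=a+1,\qquad y=\frac{\alpha+n}{\alpha+s},\qquad u=y^{-\rho}\frac{\Phi(s)}{\Phi(n)}\le1,\qquad t=\frac{xy}u .$$
By (2.1),
$$\frac{\pi_k(s)}{\pi_k(n)}\le(At)^ku^{k-1},\qquad \frac{\pi_1(s)}{\pi_1(n)}\ge\frac tA.\tag{6.3}$$
Both $\pi(s)$ and $\pi(n)$ sum to one, so $At\ge1$ and $\pi_1(s)\ge c$. Since $\pi_1\le1$, also $t\le C$.

The identity $\Phi(l+1)-\Phi(l)=m_1(l)$ gives $\Phi(s)\asymp\int_0^sm_1$ for $s\ge1$. By (2.1), for such $s$,
$$u\asymp\frac{(\alpha+s)^\rho-\alpha^\rho}{(\alpha+n)^\rho-\alpha^\rho}\le(s/n)^{\min(\rho,1)}.$$
The function $(\alpha+s)((\alpha+s)^\rho-\alpha^\rho)$ is convex and vanishes at $0$, so $x=tu/y\le Cs/n$. This proves (3.4).

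As $u$ is increasing, (6.3) also gives $\pi_k(s)\le C\pi_k(n)$ for $0<s\le cn$. On $[cn,n]$ we have $(\log r_k)'\prec1/n$ and $r_k\ge\pi_k/L$. Integrating $r_k$ near the maximum of $\pi_k$ on this interval gives $n\sup\pi_k\prec K_k$.

For the regularity claims it remains to bound $nxm_1/\Phi=n\pi_1/z_1$ on $(0,1]$. This follows from $z_1=\pi_1(n)\Phi(n)/m_1(n)\ge cn$. ∎

### 6.2 Proof of Proposition 3.2

**Step 1: Upper bound.** We have $\log(m_k(N-k)/m_k(N))\le Ck^2/N$. This follows from (6.2) if $N\ge2k$, and from (2.1) if $k\le N<2k$. For an admissible word,
$$\sum_i\frac{\kappa_i}{N_i}\le1+\log n,\qquad \sum_i\kappa_i\log x(N_i)\ge\int_0^n\log x .$$
Comparing (3.1) with $\mathbb Q(\kappa)=\prod_i\pi_{\kappa_i}(N_i)$, we get
$$\mathcal W(\kappa)\le e^{\mathcal G+C\Lambda}\,\mathbb Q(\kappa).\tag{6.4}$$

**Step 2: Lower bound.** Give the values $Y_j$ independent labels in $(0,n)$ with densities $r_{k_j}/K_{k_j}$, and order them by decreasing label. Labels with the common density $r/K$ would give a uniform ordering. The relative entropy of the first label law with respect to the second is
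$$\mathcal H=\sum_k\int r_k\log\pi_k+K\log K-\sum_kK_k\log K_k .$$
Since $\mathsf p$ is the sum of $\mathcal W$ over all $K!$ orderings, Jensen's inequality gives
$$\log\mathsf p\ge\log K!+\mathbb E\log\mathcal W-\mathcal H .$$

Given that a value of multiplicity $k$ has label $s$, the expected number of observations placed after it is at most $\int_0^s\sum_llr_l=s$. Both $\log m_k$ and $-\log\Phi$ are convex and decreasing. So the conditional mean of the term of this value in $\log\mathcal W$ is at least
$$\log\frac{m_k(s)}{\Phi(s+k)}\ge\log\frac{m_k(s)}{\Phi(s)}-k\log(1+1/s).$$
Integrating against $r_k$ and summing over $k$ yields
$$\log\mathsf p\ge\sum_kK_k\log K_k-K+\mathcal G-C\log n .$$
Stirling's formula gives $\log\prod K_k!\le\sum K_k\log K_k-K+C\Lambda$. Together with (3.1) and (6.4), these two bounds prove both assertions. ∎

### 6.3 Proof of Proposition 3.3

Throughout, $N_0=\Lambda^{\gamma_0}$ with $\gamma_0\ge4$ a sufficiently large constant. The exponent $\delta$ of Section 3 is chosen after $\gamma_0$.

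**Step 1: Rough estimates.** Let $U_i$ be martingale differences under $\mathbb Q$ with $|U_i|\le y(N_i)$, where $y$ is deterministic. The chain visits no state twice. Azuma's inequality and Proposition 3.2 therefore show that w.o.p., for all $N$,
$$\Big|\sum_{i:N_i>N}U_i\Big|\le\Lambda\Big(\sum_{N<l\le n}y(l)^2\Big)^{1/2}.\tag{6.5}$$

For a regular family $\phi$, the quantity $\kappa_i\bar\phi(N_i)$ differs from $\int_{N_i-\kappa_i}^{N_i}\bar\phi$ by $O_\prec(1/N_i)$. Hence
$$\sum_i\phi_{\kappa_i}(N_i)-\int_0^n\bar\phi=\sum_i\phi^\circ_{\kappa_i}(N_i)+O_\prec(1)\tag{6.6}$$
for every admissible word. By (6.5), both sides are $\prec\sqrt n$ w.o.p.

**Step 2: The projection is regular.** Let $\phi$ be centred and regular, and write $\tilde\phi=\phi-b^\circ$. We may take $b_1=0$, because the vector $(k)_k$ has $(k)^\circ=0$. Put
$$\psi_k=\tilde\phi_k-\sum_llr_l\tilde\phi_l .$$
Then
$$\sum_kk\pi_k(s)\psi_k(s)=0\ \text{ for all }s,\qquad \int_0^nr_k\psi_k=0\ \text{ for all }k.\tag{6.7}$$
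The first relation is immediate. The second consists of the normal equations of the projection.

We have $\langle b^\circ,b^\circ\rangle\le\langle\phi,\phi\rangle\prec n$. Since $b_1^\circ=-\bar b$ and $r_1\ge c/L$, it follows that $\int\bar b^2\prec n$, and then that $\sum K_kb_k^2\prec n$. By (3.3),
$$\sum_lr_l|b_l|\prec\frac1n\sum_lK_l|b_l|\prec1$$
uniformly in $s$. Thus $\psi_k=-b_k+O_\prec(1)$, and (6.7) gives $b_k\prec1$. So $\tilde\phi$ and $\psi$ are regular.

For the family $b$ the left side of (6.6) vanishes, so $\sum_ib^\circ_{\kappa_i}(N_i)\prec1$. We may therefore replace each $\phi^p$ by its projection. Write $\boldsymbol\phi=(\phi^1,\dots,\phi^q)$, fix $p$, and let $\psi$ be the family attached to $\phi^p$.

**Step 3: Moving one value.** Regard $\Pi$ as a law on orderings of the $K$ values. Fix a value $Y_j$ of multiplicity $k$, currently at position $i_0$. Deleting it leaves letters $\kappa'_l$ with tail sums $N'_l$, where $N'_K=0$.

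Replacing $\Omega_k(N)$ by
$$\tilde\Omega_k(N)=z_k\Omega_k(N)\prod_{t=0}^{k-1}x(N-t)$$
multiplies the weights of all orderings by the same constant. So, given the order of the other values, $Y_j$ is at position $i$ with probability proportional to
$$u_j(i)=\tilde\Omega_k(N'_i+k)\prod_{l<i}\frac{\tilde\Omega_{\kappa'_l}(N'_l+k)}{\tilde\Omega_{\kappa'_l}(N'_l)}.$$

For $N\ge2L$, the function $\log(\tilde\Omega_k/\pi_k)$ is $\prec1/N$ and has derivative $\prec1/N^2$. We have $|N'_i+k-N_i|\le L$. The collection $(\kappa'_l,N'_l)_{l<i}$ arises from $(\kappa_l,N_l)_{l<i}$ by exchanging at most one pair and shifting second coordinates by at most $L$. Taylor's formula therefore gives, for $N_i\ge N_0$,
$$\log u_j(i)=\log\pi_k(N_i)+k\beta_i+O_\prec(1/N_i),\qquad \beta_i=\sum_{l<i}(\log\pi_{\kappa_l})'(N_l).$$
The sequence $\beta_i$ does not depend on $j$. Since $\sum_k\pi_k'=0$, it is a martingale under $\mathbb Q$. By (6.5), $\beta_i\prec N_i^{-1/2}$ for all $i$, w.o.p. Using (3.3) and taking $\gamma_0$ large, we obtain on this event
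$$u_j(i)=\pi_k(N_i)(1+k\beta_i)+O_\prec\Big(\frac{K_k}{nN_i}\Big).\tag{6.8}$$

Formula (6.8) also holds for $N_i<N_0$, where it only asserts that $u_j(i)\prec K_k/n$. To see this, let $i_1$ be the last position with $N_{i_1}\ge N_0$. All the $\Omega_l$ are decreasing, so by (2.1)
$$\frac{u_j(i)}{u_j(i_1)}\le\frac{\Omega_k(k)}{\Omega_k(2N_0)}\le C^kN_0^{k+\rho+1}.$$
With (3.4), and $\delta$ small, this gives
$$u_j(i)\le CN_0^{2+\rho}\big[CN_0(N_0/n)^{1/A}\big]^{k-1}\pi_k(n)\prec K_k/n .$$

By the same Taylor expansion, moving $Y_j$ to position $i$ changes $M$ into $M^{j,i}=M+n^{-1/2}(d_j(i)-d_j(i_0))$, where
$$d_j(i)=\boldsymbol\phi_k(N_i)+k\alpha_i+O_\prec(1/N_i),\qquad \alpha_i=\sum_{l<i}\boldsymbol\phi'_{\kappa_l}(N_l)\prec1 .$$

**Step 4: The exact identity.** Resampling the position of $Y_j$ preserves $\Pi$. Hence
$$\mathbb E_\Pi\big[\psi_k(N_{i_0})h(M)\big]=\mathbb E_\Pi\frac{\sum_iu_j(i)\,\psi_k(N'_i+k)\,h(M^{j,i})}{\sum_iu_j(i)}.\tag{6.9}$$
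In this step only $h$ and its first two derivatives need to be bounded by $1$.

If a family equals $\chi(s)$ for every letter, its bar is $r\chi$. Apply Step 1 with $\chi=n\pi_k/K_k$ and with $\chi=n\pi_k\psi_k/K_k$. By (6.7), w.o.p.
$$\sum_i\pi_k(N_i)=K_k\big(1+O_\prec(n^{-1/2})\big),\qquad \sum_i(\pi_k\psi_k)(N_i)\prec K_kn^{-1/2}.$$
By (6.8), the same two estimates hold with $u_j(i)$ in place of $\pi_k(N_i)$.

Now expand $h(M^{j,i})$ to first order. The second estimate shows that the term containing $d_j(i_0)$ is $\prec K_k/n$, and that the whole numerator is $\prec K_kn^{-1/2}$. So w.o.p. the fraction in (6.9) equals
$$\frac1{K_k}\sum_i(\pi_k\psi_k)(N_i)\Big[(1+k\beta_i)h(M)+\frac{\nabla h(M)\cdot(\boldsymbol\phi_k(N_i)+k\alpha_i)}{\sqrt n}\Big]+O_\prec\Big(\frac1n\Big).$$
On the exceptional event the fraction is $\prec1$.

Sum over $j$. The terms containing $\beta_i$ and $\alpha_i$ vanish exactly, by the first relation in (6.7). Because the families $\phi^{p'}$ are centred,
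$$\psi_k-\sum_l\pi_l\psi_l=\phi^p_k,\qquad \sum_k\pi_k\psi_k\phi^{p'}_k=\sum_k\pi_k\phi^p_k\phi^{p'}_k .$$
By Step 1, the sum of the last function over the points $N_i$ is $\langle\phi^p,\phi^{p'}\rangle+O_\prec(\sqrt n)$ w.o.p. Dividing by $\sqrt n$, we obtain
$$\mathbb E_\Pi[M_ph(M)]=\sum_{p'}\frac{\langle\phi^p,\phi^{p'}\rangle}n\,\mathbb E_\Pi\partial_{p'}h(M)+O_\prec(n^{-1/2}).$$

The choice $h=1$ gives the first assertion. For smooth $h$, take $G'$ independent of $M$. The identity and Gaussian integration by parts give
$$\frac d{dt}\,\mathbb Eh\big(\sqrt tM+\sqrt{1-t}\,G'\big)\prec(nt)^{-1/2}.$$
Integration over $(0,1)$ gives the second assertion. ∎

### 6.4 Proof of Proposition 3.4

Let $I$ be the first index with $N_I<N_0$. Write $[\chi]_i$ for the sum of $\chi(N_i,k,v)$ over the sticks of the $i$th packet, with $k=0$ for the unoccupied ones.

**Step 1: Packets.** An *ideal packet* at $s$ is a sequence of independent pairs $(k,v)$ with law $\Psi(s)\Gamma_s$, stopped at the first pair with $k\ge1$. Its last letter has law $\pi(s)$ and its mean length is $1/\Phi(s)$. Wald's identities give
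$$r(s)\,\mathbb E[\chi]=\bar\chi(s),\qquad r(s)\,\mathbb E\big([\chi^\circ]^2\big)=\int(\chi^\circ)^2d\Gamma_s.\tag{6.10}$$

Given $(N_i,\kappa_i)=(N,k)$, the actual packet (3.2) has density proportional to $(1-V)^{-k}$ with respect to the ideal packet at $N$ with last letter $k$. If $N\ge N_0$, both packets satisfy $\mathbb Ee^{N[\xi]/4}\le C^k$. Indeed, the unoccupied sticks contribute the factor $\Phi(N)/\Phi(3N/4)\le4/3$, and (2.1) bounds the factor from $V$.

We may therefore condition each packet with $i<I$, given the word, on the event $[\xi]_i\le\Lambda^2/N_i$. This changes $\Pi$ in total variation by $O(n^{-D})$ for every $D$. On that event the density above is $1+O_\prec(1/N)$. Consequently:

> $(*)$ If a function of the packet is $\prec(1+N[\xi])^2$, then its actual and ideal means given the last letter differ by $O_\prec(1/N)$.

Attach packets with the same conditional laws to the chain $\mathbb Q$. Then Proposition 3.2 and (6.5) remain valid.

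**Step 2: The remaining stick.** Let $R_i=\exp(-\sum_{l<i}[\xi]_l)$ be the length left before the $i$th packet. By (6.1), the $i$th increment of $\log(R_i/x(N_i))$ is $-[\xi^\circ]_i+O_\prec(N_i^{-2})$. It is $\prec1/N_i$. By (6.10) and $(*)$, its conditional mean under $\mathbb Q$ is $\prec N_i^{-2}$. Hence, for $\gamma_0$ large, w.o.p.
$$R_i=x(N_i)\big(1+O_\prec(N_i^{-1/2})\big)\qquad(i\le I).\tag{6.11}$$
By (3.4), it follows that $R_I\prec1/n$ and that every weight is $\prec1/n$.

**Step 3: Linearisation.** Let $\max|f_k|\le1$ and $\varphi=\varphi_f$. We have $F(n)=\sum f_kz_k\tau_{k+1}$. By (6.1) and $0\le\xi-v\le\xi^2$,
$$F'=\int(vf_k-\xi F)\,d\Gamma_s=\frac{\bar\varphi}{nx}+O_\prec(s^{-2})\qquad(s\ge1).$$
The first equality also shows that $F$ is regular.

Let $B_i$ be the product of $1-v$ over the unoccupied sticks of the $i$th packet, and put
$$\Delta_i=(1-B_i)f_0+B_iV_if_{\kappa_i}+B_i(1-V_i)F(N_{i+1})-F(N_i).$$
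Telescoping gives
$$\sum_kf_kT_k-F(n)=\sum_{i<I}R_i\Delta_i+O(R_I).$$
Since $[\xi]_i\prec1/N_i$, a first-order expansion gives
$$\Delta_i=\frac{[\varphi^\circ]_i}{nx(N_i)}+O_\prec(N_i^{-2}),\qquad [\varphi^\circ]_i\prec1 .$$

Consider the sum $\sum_{i<I}(R_i/x(N_i)-1)[\varphi^\circ]_i$, with the predictable factor truncated at the bound in (6.11). Its terms are $\prec N_i^{-1/2}$, and their conditional means under $\mathbb Q$ are $\prec N_i^{-3/2}$. By (6.5) the sum is $\prec1$ w.o.p. Using (3.4) for the other errors, we conclude that w.o.p.
$$\sqrt n\sum_kf_kS_k=\sum_{i<I}[\varphi^\circ]_i+O_\prec(1).\tag{6.12}$$

**Step 4: Mean and distribution.** Let $\phi_k(s)$ and $\nu_k(s)$ be the mean and variance of $[\varphi^\circ]$ for an ideal packet at $s$ with last letter $k$. Explicitly,
$$\phi_k=nx\Big[\frac{m_1}\Phi(f_0-F)+\frac{m_{k+1}}{m_k}(f_k-F)\Big]-k\bar\varphi,$$
$$\nu_k=(nx)^2\Big[\Big(\frac{m_2}\Phi+\frac{m_1^2}{\Phi^2}\Big)(f_0-F)^2+\Big(\frac{m_{k+2}}{m_k}-\frac{m_{k+1}^2}{m_k^2}\Big)(f_k-F)^2\Big].$$
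Both families are regular by Proposition 3.1, and $\phi$ is centred by (6.10). By $(*)$, the right side of (6.12) equals
$$\sum_i\phi_{\kappa_i}(N_i)+\sum_{i<I}\varepsilon_i+O_\prec(1).$$
Given the word, the $\varepsilon_i$ are independent, have mean zero and are $\prec1$. By $(*)$ and (6.6), their variances sum to $\int\bar\nu+O_\prec(\sqrt n)$ w.o.p.

Proposition 3.3 now gives $\mathbb E_\Pi S_k\prec n^{-1/2}$. Formula (6.6) and Hoeffding's inequality give $S_k\prec1$ w.o.p.

All terms are linear in $f$, so we can treat the unit vectors $f$ together, obtaining covariances by polarisation. Given the word, Lindeberg's method replaces $n^{-1/2}\sum\varepsilon_i$ by an independent Gaussian vector with the deterministic covariance just found. For smooth $h$ the cost is $O_\prec(n^{-1/2})$. Proposition 3.3 then replaces the first sum by a Gaussian vector. The resulting variance in the direction $f$ is
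$$\frac1n\Big(\min_b\langle\phi-b^\circ,\phi-b^\circ\rangle+\int_0^n\bar\nu\Big).$$
By the second identity in (6.10), this equals $\Sigma(f)$.

**Step 5: Sums of squares.** By (6.11), a stick with variable $v$ in a packet $i<I$ has weight $x(N_i)v\,(1+O_\prec(N_i^{-1/2}))$. So, up to $O_\prec(\sqrt n)$, the quantity $n^2\sum_{\mathcal I_k}w^2$ is the sum of $(nx(N_i)v)^2$ over the sticks of $\mathcal I_k$ in these packets.

Each packet contributes $O_\prec(1)$. The ideal mean of its contribution is $(nx)^2m_2/\Phi$ if $k=0$, and $1_{\kappa_i=k}(nx)^2m_{k+2}/m_k$ otherwise. Hoeffding's inequality, $(*)$ and (6.6) show that the total is $n^2z_k\tau_{k+2}+O_\prec(\sqrt n)$ w.o.p. ∎

### 6.5 Proof of Theorem 4.1

Formula (3.5) was proved in Section 6.2. Since $\hat P$ has mass at most $1$, the total variation bound is trivial for large $C$ and $\gamma$ unless $n\ge C$ and $\Lambda\le n^\delta$. In that case, symmetry gives
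$$\mathbb E_\Pi P-\hat P=n^{-1/2}\sum_k(\mathbb E_\Pi S_k)\,Q_k,$$
and Proposition 3.4 completes the proof. ∎

### 6.6 Proof of Theorem 4.3

We may assume that $n$ is large.

**Step 1: Existence and stability.** Allow real nonnegative counts $K_k$. The equations (4.1) are the critical point equations of
$$a\int_0^1\big((1+Z)^{1/\rho}-1\big)\frac{dy}y-\sum_kK_k\log\zeta_k .$$
This function of $(\log\zeta_k)$ is coercive and has a positive definite Hessian. So the solution exists, is unique, and depends smoothly on positive counts.

Let $\sum kK_k\le Cn$ and put $\omega=(1+Z)^{1/\rho-1}$. As in (4.2), $Z(1)\le C$, so $\omega\asymp1$ and $J_k\asymp1/k$. Define
$$e_k=(k+\rho)\frac{J_{k+1}}{J_k}-k=\rho-\frac{k+\rho}{J_k}\int_0^1y^{k-1}(1-y)\,\omega\,dy .$$
For two such count vectors put $\eta=n^{-1}\sum\sqrt k\,|K_k-K'_k|$. We claim that
$$|e_k|\le C,\qquad |e_k-e'_k|\le C\sqrt k\,\eta,\qquad |J_1-J'_1|\le C\eta.\tag{6.13}$$

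The first bound is clear. For the others, it suffices by the Cauchy–Schwarz inequality to show that $\|Z-Z'\|\le C\eta$ in $L^2(dy/y)$. Interpolate the counts linearly. The solution is continuous at the endpoints, by boundedness and uniqueness. Let a dot denote the derivative along the path, and put
$$u=\frac{\dot Z}{1+Z},\qquad U=\sum_k\frac{\rho\dot K_k}{aJ_k}\,y^k,\qquad d\mu=\omega\,\frac{dy}y .$$
Differentiate $Z=\sum\rho K_ky^k/(aJ_k)$, multiply by $u$, and integrate against $\mu$. This gives
$$\int(1+Z)u^2d\mu+\Big(\frac1\rho-1\Big)\sum_k\frac{\zeta_k}{J_k}\Big(\int y^ku\,d\mu\Big)^2=\int Uu\,d\mu .$$
By the Cauchy–Schwarz inequality, the sum over $k$ lies between $0$ and $\int Zu^2d\mu$. So the left side is at least $\min(1,1/\rho)\int(1+Z)u^2d\mu$. Therefore $\|\dot Z\|\le C\|U\|\le C\eta$, which proves (6.13).

**Step 2: The bound $\Lambda^\gamma/n$.** We may assume that $L^3/n$ is small. With $(\cdot)_k$ the rising factorial,
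$$m_k(s)=\frac{(\rho)_k\,m_0(s)}{(a+\rho+s)_k},\qquad \frac1{m_0(s)}-1=\big((1+s/a)^\rho-1\big)\big(1+O(1/n)\big).$$
The second formula holds because $-(\log m_0)'=\rho(a+s)^{-1}(1+O(1/n))$.

Put $\tilde\zeta_k=z_k(\rho)_k(a+n)^{-k}$ and $\tilde Z(y)=\sum\tilde\zeta_ky^k$. Define $y(s)$ by $\tilde Z(y(s))=(1+s/a)^\rho-1$. Since $y\tilde Z'\ge\tilde Z$, equation (2.2) gives
$$x(s)\,\frac{a+n}{a+s}=y(s)\big(1+O(L^2/n)\big).$$
In particular $y(n)=1+O(L^2/n)$, and $\Psi=m_0\,y\tilde Z'(y)\,(1+O(L^3/n))$. The substitution $s=a((1+\tilde Z(y))^{1/\rho}-1)$ now gives
$$\tau_k=\frac{a(\rho)_k}{\rho(a+n)^k}\,\tilde J_k\,\big(1+O(L^3/n)\big)\qquad(k\le L+1),$$
where $\tilde J_k$ is computed from $\tilde Z$.

Thus $\tilde Z$ solves (4.1) for counts of the form $K_k(1+O(L^3/n))$. By (6.13), $\|\hat P-\check P\|_{TV}\le CL^3/n$. The bound follows from Theorem 4.1.

**Step 3: Arbitrary multiplicities.** For beta weights the product in (3.1) telescopes. Up to a factor independent of the word, it equals $\prod_i\Theta(N_i)$, where $\Theta=m_0/\Phi$. On $[1,n]$ we have $(\log\Theta)'\le-c/n$ and $\Theta(1)/\Theta(n)\le Cn$. Given the order of the other values, a value of multiplicity $k$ is therefore at position $i$ with probability at most $Cn\,e^{-ck(i-1)/n}$.

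Let $\ell=n^\epsilon$ with $\epsilon$ small, and let $i_*=\lceil n(\log n)^2/\ell\rceil$. With overwhelming probability, the first $i_*$ positions contain all values of multiplicity above $\ell$. Condition on such an initial segment. The rest of $P$, after normalisation, is independent of the first $i_*$ packets and has the posterior law for the remaining sample. That sample has size $n'\asymp n$, at least $n/(2A)$ singletons, and multiplicities at most $\ell$. So Step 2 applies to it. Its counts satisfy $\sum|K_k-K'_k|=i_*$, whence $\eta\le(i_*/n)^{1/2}$.

For $i\le i_*$ we have $N_i\ge n'$, and (3.2) gives
$$\mathbb EV_i=\frac{\kappa_i+\rho}{a+N_i+\rho},\qquad \mathbb E(1-V_i)=\frac{a+N_{i+1}}{a+N_i+\rho},\qquad \mathbb EB_i=\frac{\Phi(N_i)}{\Phi(N_i+1)}=1-O(1/n).$$
Hence, for $i\le i_*+1$,
$$\mathbb ER_i=\frac{a+N_i}{a+n}\big(1-O(i_*/n)\big).$$
Up to a total error $O(i_*/n)$, the values in the segment thus have mean weights $\kappa_i/(a+n)$, and the rest of $P$ has mean mass $(a+n')/(a+n)$. By Step 2 and (6.13), the conditional mean of $P$ is within
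$$C(i_*/n)^{1/2}+C(\ell\log n)^\gamma/n$$
of $\check P$ in total variation. For small $\epsilon$ this is at most $Cn^{-\delta}$. ∎

### 6.7 Proof of Theorem 4.6

As in Section 6.5, we may assume that $n\ge C$ and $\Lambda\le n^\delta$. Write
$$\sqrt n(P-\hat P)=\sum_{k\in\mathcal K_0}(S_kQ_k+\mathbb Z_k),\qquad \mathbb Z_k=\sum_{i\in\mathcal I_k}c_i(\delta_{\theta_i}-Q_k),$$
where $c_i=\sqrt n\,w_i$ if $k=0$, and $c_i=\sqrt n\,(w_i-T_k/K_k)$ otherwise.

Condition on the weights and the sets $\mathcal I_k$, on the event (3.6). The $\mathbb Z_k$ are then independent, and $c_i\prec n^{-1/2}$. For $k\ge1$, both $T_k$ and $z_k\tau_{k+1}$ are $\prec K_k/n$. Hence (3.6) gives
$$\sum_{i\in\mathcal I_k}c_i^2=\sigma_k^2+O_\prec(n^{-1/2})\qquad(k\in\mathcal K_0).\tag{6.14}$$
By Proposition 3.1, $\sigma_0^2\prec1$, and $\sigma_k^2\prec K_k/n$ for $k\ge1$.

**Step 1: Discretisation.** Fix an integer $1\le D\le\sqrt n$.

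For $k\ge1$, rank the $K_k$ points in each coordinate, breaking ties arbitrarily. Cut each ranking into at most $D$ runs of length at most $\lceil n/D\rceil$. This gives at most $D^d$ cells. On these points, each lower orthant differs from a union of cells by one of at most $(n+1)^d$ sets, each of size $O(n/D)$. On such a set, $\mathbb Z_k$ is the sum of a sample drawn without replacement from the $c_i$, and these numbers sum to zero. The inequality of Hoeffding (1963) shows that all these sums are $\prec D^{-1/2}$ w.o.p. The Gaussian tail bound gives the same for $\sigma_kB^o_{Q_k}$.

For $k=0$, coordinatewise quantile transforms allow us to assume that $H$ has uniform marginals on $[0,1]^d$. Use cells of side $1/D$. Bernstein's inequality bounds the discretisation error by $O_\prec(D^{-1/2})$ w.o.p., at all points of a grid of mesh $1/(nD)$. Passing to points off that grid costs $O(n^{-1/2})$ by monotonicity, since $c_i\ge0$ and $\sum c_i\le\sqrt n$. For $\sigma_0B^o_H$, Dudley's entropy bound gives a mean error $\prec D^{-1/2}$.

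Taking $D=1$ gives $\|\mathbb Z_k\|_\infty\prec1$ w.o.p. Together with (3.6), this proves (i).

**Step 2: Passing to independent locations.** For $k\ge1$ we use a coupling in the manner of Hájek (1961). Draw $K_k$ independent cells according to $Q_k$. Remove a uniformly chosen surplus from each overfull cell, and reassign it at random to the underfull cells. The corrected sequence is a uniform permutation of the cells of the data. The expected number of changes is at most $(nD^d)^{1/2}$.

On a given cell, the weighted sum changes by $\sum c_i\chi_i$, where the $\chi_i\in\{-1,0,1\}$ are exchangeable. Since $\sum c_i=0$,
$$\mathbb E\Big(\sum c_i\chi_i\Big)^2\le2\max_ic_i^2\;\mathbb E\sum\chi_i^2\prec D^{d/2}n^{-1/2}.$$
So we may use independent locations, at a total cost $\prec D^{2d}n^{-1/4}$.

**Step 3: Gaussian replacement.** After discretisation, $h$ is a function of $S$ and of at most $(L+1)D^d$ cell values, and it is $1$-Lipschitz in each variable. Convolution at scale $\epsilon\le1$ changes it by $O_\prec(\epsilon D^d)$ and bounds its partial derivatives up to order three by $C\epsilon^{-2}$.

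Lindeberg's method replaces the cell values of each $\mathbb Z_k$ by those of $(\sum_{\mathcal I_k}c_i^2)^{1/2}B^o_{Q_k}$. The cost is at most $C\epsilon^{-2}\sum|c_i|^3\prec\epsilon^{-2}n^{-1/2}$. By (6.14), the scalar factor is $\sigma_k+O_\prec(n^{-1/4})$, and we replace it by $\sigma_k$.

The bridges are now independent of $S$. We remove the conditioning and replace $S$ by $G$, using Proposition 3.4. The total error is
$$O_\prec\big(D^{-1/2}+\epsilon D^d+\epsilon^{-2}D^{2d}n^{-1/4}\big).$$
Choosing $\epsilon=D^{-d-1}$, with $D$ a small power of $n$, proves (ii). ∎
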